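\documentclass[9pt,technote]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newcommand{\diag}{{\rm diag}}
\newcommand{\eop}{\hfill{\small $\blacksquare$}}

\begin{document}

\title{\LARGE \bf A Short Stability Proof for Adaptive Inner/Outer Loop Control of Robotic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many robots are driven through a sealed PI or PID joint servo with unknown gains. Wang, Ren, Cheah, Xie, and Lyu showed that an adaptive outer loop can nevertheless regulate the end-effector under uncertain kinematics and dynamics. This note gives a shorter proof of their theorem. After the energy balance, one momentum identity bounds the joint command and one scalar inequality gives all the limits. Like the original proof, it needs model terms that are bounded in the joint position and, for convergence of the position error, an estimated Jacobian that stays away from singularity. The original positivity hypothesis on the estimated servo gain is not needed. In the same setting, we prove the observer-based regulation and tracking theorems for all positive gains, and the PID theorem under its original gain condition but without its exponential stability hypothesis.
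\end{abstract}

\section{Introduction}

The user of a commercial manipulator can seldom choose the joint torques. The available input is a position or velocity command, which a factory-tuned servo converts into a voltage. Torque-based adaptive controllers, such as those of Slotine and Li \cite{SL} and of Cheah, Liu, and Slotine \cite{CLS}, therefore cannot be used directly.

Several approaches to this difficulty are available. The separation approach \cite{W} gives task-space convergence provided that the servo keeps its velocity error bounded and square-integrable. The disturbance observer design of \cite{Z} admits a broad class of servos, and gives ultimate boundedness provided that the lumped disturbance has a bounded rate. The dynamic modularity approach of Wang, Ren, Cheah, Xie, and Lyu \cite{DM} estimates the servo gains online and gives asymptotic convergence. Its basic result is \cite[Theorem~1]{DM}, and the proof given there is the simplest earlier one known to us.\footnote{All theorem numbers and comparisons refer to the arXiv text \cite{DM}.}

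That proof derives the error dynamics by a six-stage expansion and differentiates a Lyapunov function. It then runs three uniform continuity arguments, for the filter state, its derivative, and the sliding vector. The joint command is bounded through the command generator, which is a time-varying system. This forces a hypothesis on the future values of the gain estimates. For a PID servo, \cite[Remark~6]{DM} leaves open how to guarantee that hypothesis.

In this note, we keep the controller and the Lyapunov function of \cite[Theorem~1]{DM} and simplify the rest.
\begin{enumerate}
\item The command generator is written with a single regressor, and the applied torque then follows in one line.
\item The command is bounded through the actual servo, which is time-invariant and stable. The time-varying system drops out of the proof, along with the hypothesis on it.
\item One scalar inequality replaces the three uniform continuity arguments.
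\end{enumerate}
The proof is in Sec.~III-A. It uses no result of \cite{DM}, and it also shows that the solution exists for all time. Secs.~III-B to III-D prove the other three theorems of \cite{DM}, each under fewer hypotheses.

The ingredients are classical. The energy computation follows \cite{SL,CLS,DM}. Bounding an input through the stable zeros of the plant is the minimum-phase argument of model reference adaptive control \cite{IS}. Removing the acceleration by means of the generalized momentum is familiar from fault detection \cite{DLM}. Our contribution is their use for this closed loop.

\section{Preliminaries}

We write $|v|$ for the Euclidean norm and $|v|_P^2=v^TPv$. An estimate of a constant $a$ is denoted by $\hat a$, and $\Delta a=\hat a-a$. The letter $c$ stands for positive constants that may depend on the solution but not on time.

\subsection{Manipulator Kinematics and Dynamics}

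Let $q\in R^n$ be the joint position, $x=f(q)\in R^m$ with $m\le n$ the task-space position, and $u$ the motor voltage. The model is
\begin{gather}
\dot x=J(q)\dot q \label{kin}\\
M(q)\ddot q+C(q,\dot q)\dot q+B\dot q+g(q)=Ku. \label{dyn}
\end{gather}
Its terms are smooth, and $B$ and $K$ are constant, diagonal, and positive definite. It has the usual properties.

\emph{Property 1:} $J(q)\psi=Y_k(q,\psi)a_k$, with $a_k$ constant and $Y_k$ linear in $\psi$. The estimated Jacobian is defined by $\hat J\psi=Y_k(q,\psi)\hat a_k$.

\emph{Property 2:} $M$ is symmetric and uniformly positive definite.

\emph{Property 3:} $\dot M-2C$ is skew-symmetric, i.e., $\dot M=C+C^T$.

\emph{Property 4:} For a constant $a_d$ and all $\zeta$, $\dot\zeta$,
\begin{equation}
M\dot\zeta+C\zeta+B\zeta+g=Y_d(q,\dot q,\zeta,\dot\zeta)a_d. \label{reg}
\end{equation}

\emph{Standing assumption:} The joint position stays in a set on which $Y_k$, $\partial Y_k/\partial q$, and $Y_d$ are bounded whenever their other arguments are bounded.

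This is automatic for the usual revolute-joint models, and it holds for any model when the joint travel is bounded. The proof in \cite{DM} uses it tacitly to bound $\dot{\hat a}_k$, $\dot{\hat J}$, and the dynamic compensation. It implies that $J$, $M$, and $g$ are bounded, and that $C$ is bounded when $\dot q$ is.

The full row rank of $\hat J$ is understood uniformly in time:
\begin{equation}
\hat J\hat J^T\ge\epsilon I_m\quad\text{along the solution, for some }\epsilon>0. \label{rank}
\end{equation}
This is the sense in which \cite{DM} uses it to pass from $\hat J^T(x-x_d)\to0$ to $x\to x_d$, where $x_d$ is the desired position.

By Property 3, the momentum form of (\ref{dyn}) is
\begin{equation}
\frac{d}{dt}(M\dot q)=Ku-b,\qquad b=(B-C^T)\dot q+g. \label{mom}
\end{equation}
Both $M\dot q$ and $b$ are bounded when $\dot q$ is.

\subsection{Stable Linear Filters}

We need two standard consequences of the variation of constants formula \cite{DV}. First, if $A$ is a constant Hurwitz matrix and $h$ is bounded, then each solution of $\dot\eta=A\eta+h$ is bounded. The second is the following.

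\emph{Lemma 1:} Let $\phi\ge0$ be locally absolutely continuous on $[0,\infty)$, with $\dot\phi\le-k\phi+h$ and $k>0$. If $h\in{\mathcal L}_2$ or $h\to0$, then $\phi\to0$.

\emph{Proof:} For $t\ge t_0$,
\[
\phi(t)\le e^{-k(t-t_0)}\phi(t_0)+\int_{t_0}^te^{-k(t-\sigma)}h(\sigma)d\sigma.
\]
The integral is at most $(\int_{t_0}^\infty h^2d\sigma/2k)^{1/2}$, and also at most $\sup_{\sigma\ge t_0}|h(\sigma)|/k$. Let $t\to\infty$ and then $t_0\to\infty$. \eop

\section{Adaptive Inner/Outer Loop Control}

Let $q_c$ be the command sent to the servo and $q_r$ a reference position generated by the outer loop. Set
\[
\Delta x=x-x_d,\quad \delta=q-q_r,\quad s=\dot\delta,\quad z=q_c-q_r.
\]
Except in Sec.~III-C, $x_d$ is constant. The gains $\Gamma_k$ and $\Gamma_d$ are symmetric positive definite, and all other gain matrices are diagonal positive definite. Initial values are arbitrary. Unless stated otherwise, $Y_k=Y_k(q,\dot q)$ and $Y_d=Y_d(q,\dot q,\dot q_r,\ddot q_r)$.

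\subsection{Filter-Based Regulation}

The inner loop is the PI velocity servo
\begin{equation}
u=K_P(\dot q_c-\dot q)+K_I(q_c-q). \label{pi}
\end{equation}
With $p=\hat J^T\Delta x$ and $\alpha>0$, the outer loop controller of \cite{DM} is
\begin{gather}
\dot y=K_1(p-y),\quad \dot q_r=-K_2y,\quad \dot{\hat a}_k=\Gamma_kY_k^T\Delta x \label{c1}\\
\tau=Y_d\hat a_d-\alpha p,\qquad \dot{\hat a}_d=-\Gamma_dY_d^Ts \label{c2}\\
\dot z=\Phi\hat\theta,\qquad \dot{\hat\theta}=-\Gamma\Phi^Ts \label{c3}
\end{gather}
where
\[
\Phi=\big[\diag[\tau],\,-\diag[z]\big],\quad
\hat\theta=\begin{bmatrix}\hat w\\ \hat w_I\end{bmatrix},\quad
\Gamma=\diag[\Lambda,\Lambda_I].
\]
Written out, (\ref{c3}) is exactly (11), (15), and (17) of \cite{DM}. There, $\hat{\mathcal K}_I=\diag[\hat w_I]$ is assumed to remain uniformly positive definite. We make no assumption on it.

\emph{Theorem 1:} Under the standing assumption, the solution of (\ref{kin}), (\ref{dyn}), (\ref{pi})--(\ref{c3}) exists for all $t\ge0$. The system is stable in the sense that $y$, all parameter estimates, and
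\begin{equation}
\Delta x,\ \delta,\ s,\ z,\ \dot q,\ \ddot q,\ \dot q_r,\ \ddot q_r,\ \dot q_c,\ u \label{list}
\end{equation}
are bounded. Moreover, $s$, $y$, $\dot q$, and $\hat J^T\Delta x$ tend to zero. If (\ref{rank}) holds, then $\Delta x\to0$ as $t\to\infty$.

\emph{Proof:} We work on the maximal interval of existence.

\emph{Step 1 (energy).} Put $H=KK_P$, $L=KK_I$, and $D=B+H$. Let $\theta$ stack the diagonals of $H^{-1}$ and $H^{-1}L$, so that $H\Phi\theta=\tau-Lz$. Then
\[
Ku=H(\dot z-s)+L(z-\delta)=\tau+H\Phi\Delta\theta-Hs-L\delta.
\]
Subtracting (\ref{reg}), with $\zeta=\dot q_r$, from (\ref{dyn}) gives
\begin{equation}
M\dot s+Cs=-(Ds+L\delta+\alpha p)+Y_d\Delta a_d+H\Phi\Delta\theta. \label{err}
\end{equation}
The blocks of $\Phi$ are diagonal, so $H\Phi=\Phi\bar H$ with $\bar H=\diag[H,H]$. Define
\begin{align*}
2U&=|s|_M^2+|\Delta a_d|_{\Gamma_d^{-1}}^2+|\Delta\theta|_{\bar H\Gamma^{-1}}^2\\
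2W&=|\Delta x|^2+|y|_{K_2K_1^{-1}}^2+|\Delta a_k|_{\Gamma_k^{-1}}^2.
\end{align*}
In $\dot U$, Property 3 removes $C$, and the adaptation laws cancel the last two terms of (\ref{err}). In $\dot W$, we use $\dot x+Y_k\Delta a_k=\hat J\dot q$. Thus
\begin{align}
\dot U&=-s^T(Ds+L\delta+\alpha p) \label{U}\\
\dot W&=p^T\dot q+y^TK_2(p-y)=p^Ts-|y|_{K_2}^2 \label{W}
\end{align}
and $V=U+\alpha W+\frac12|\delta|_L^2$ satisfies
\[
\dot V=-|s|_D^2-\alpha|y|_{K_2}^2.
\]
Hence $s,y\in{\mathcal L}_2$, and $V\le V(0)$ bounds $s$, $y$, $\delta$, $\Delta x$, and the estimates. By their definitions, $p$, $\dot y$, $\dot q_r$, $\ddot q_r$, $\dot q$, and $\tau$ are bounded too.

\emph{Step 2 (momentum).} By (\ref{mom}) and (\ref{pi}), the vector $\eta=H(q_c-q)-M\dot q$ obeys
\begin{equation}
\dot\eta=-LH^{-1}(\eta+M\dot q)+b. \label{eta}
\end{equation}
The constant matrix $-LH^{-1}$ is Hurwitz, and $M\dot q$ and $b$ are bounded. So $\eta$ is bounded, and with it $q_c-q$ and $z$. Now (\ref{c3}), (\ref{pi}), and (\ref{dyn}) bound $\dot q_c$, $u$, and $\ddot q$ in turn. Every state variable is bounded or has a bounded derivative, so the solution exists for all $t\ge0$.

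\emph{Step 3 (convergence).} Both $\dot x$ and $\dot{\hat a}_k$ are linear in $\dot q$ with bounded coefficients. The same is then true of $\dot{\hat J}$ and $\dot p$, so
\[
|\dot p|\le c|\dot q|\le c(|s|+|y|).
\]
Let $\phi=|s|^2+|y|^2+|p-y|^2$, and let $k$ be the least diagonal entry of $K_1$. Since $s$, $\dot s$, $y$, $\dot y$, and $p$ are bounded,
\begin{align}
\dot\phi&=2s^T\dot s+2y^T\dot y+2(p-y)^T\dot p-2|p-y|_{K_1}^2\nonumber\\
&\le-2k\phi+c(|s|+|y|). \label{phi}
\end{align}
The last term is in ${\mathcal L}_2$, so $\phi\to0$ by Lemma 1. Therefore $s$, $y$, $p$, and $\dot q=s-K_2y$ tend to zero. Under (\ref{rank}), $\epsilon|\Delta x|^2\le|p|^2\to0$. \eop

\emph{Remark 1:} The command satisfies two differential equations. One is the generator (\ref{c3}), whose coefficients are estimates, and this is the one used in \cite{DM}. The other is the servo law (\ref{pi}), whose coefficients are the true gains. Step 2 uses the latter, which is why the sign of $\hat w_I$ plays no role.

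\emph{Remark 2:} Identity (\ref{U}) does not use (\ref{c1}), and it remains valid for $\alpha=0$. Step 2 needs only bounds on $\dot q$, $\dot q_r$, $\delta$, $\tau$, and $\hat\theta$. Both therefore apply to other reference velocities.

\subsection{Observer-Based Regulation}

The second controller of \cite{DM} uses (\ref{c2}) and (\ref{c3}) with $\alpha=0$, and replaces the filter by an observer with state $x_o$. Put
\begin{gather*}
\Delta x_o=x_o-x,\qquad \chi=x_o-x_d=\Delta x+\Delta x_o\\
p_1=\hat J^T\Delta x_o,\qquad p_2=\hat J^T\chi.
\end{gather*}
In place of (\ref{c1}), it takes
\begin{gather}
\dot x_o=\hat J(\dot q_r-\beta p_1),\qquad
\dot{\hat a}_k=\Gamma_kY_k^T(\Delta x-\Delta x_o) \label{obs}\\
\dot q_r=-\gamma p_2. \label{ref}
\end{gather}
The condition $\beta>4\gamma/9$ of \cite{DM} comes from estimating a cross term. Adding a multiple of $|\chi|^2$ to the energy cancels that term exactly.

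\emph{Theorem 2:} Let $\beta,\gamma>0$ and $\alpha=0$. Under the standing assumption, the solution of (\ref{kin}), (\ref{dyn}), (\ref{pi}), (\ref{c2}), (\ref{c3}), (\ref{obs}), (\ref{ref}) exists for all $t\ge0$. The estimates, $\Delta x_o$, and the signals (\ref{list}) are bounded, and $s,p_1,p_2,\dot q\to0$. If (\ref{rank}) holds, then $\Delta x\to0$ and $\Delta x_o\to0$.

\emph{Proof:} By (\ref{U}), $U+\frac12|\delta|_L^2$ has derivative $-|s|_D^2$. Hence $s\in{\mathcal L}_2$, and $s$, $\delta$, $\hat a_d$, and $\hat\theta$ are bounded. With $d=\dot x-\hat J\dot q_r=\hat Js-Y_k\Delta a_k$, we have
\begin{equation}
\Delta\dot x=d-\gamma\hat Jp_2,\qquad \Delta\dot x_o=-d-\beta\hat Jp_1 \label{oerr}
\end{equation}
and so $\dot\chi=-\hat J(\beta p_1+\gamma p_2)$. Define
\[
2W_o=|\Delta x|^2+|\Delta x_o|^2+\frac{\gamma}{\beta}|\chi|^2+|\Delta a_k|_{\Gamma_k^{-1}}^2.
\]
Using $\hat J^T\Delta x=p_2-p_1$ and then Young's inequality, we find
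\begin{align*}
\dot W_o&=s^T(p_2-2p_1)-\beta|p_1|^2-\Big(\gamma+\frac{\gamma^2}{\beta}\Big)|p_2|^2\\
&\le-\frac\beta2|p_1|^2-\frac\gamma2|p_2|^2+\Big(\frac2\beta+\frac1{2\gamma}\Big)|s|^2.
\end{align*}
Integration shows that $W_o$ is bounded and $p_1,p_2\in{\mathcal L}_2$.

It follows that $\hat J$, $p_1$, $p_2$, $\dot q_r$, and $\dot q$ are bounded. By (\ref{obs}) and (\ref{oerr}), so are $\dot{\hat J}$, $\Delta\dot x$, and $\Delta\dot x_o$, and hence $\dot p_1$, $\dot p_2$, $\ddot q_r$, and $\tau$. Step 2 gives the remaining bounds and global existence.

The vector $v=(s,p_1,p_2)$ is in ${\mathcal L}_2$, and $v$ and $\dot v$ are bounded. Thus
\begin{equation}
\frac{d}{dt}|v|^2\le-|v|^2+c|v| \label{v}
\end{equation}
and Lemma 1 gives $v\to0$ (a well-known implication, see \cite{T}). Then $\dot q=s-\gamma p_2\to0$. Under (\ref{rank}), $\Delta x_o$ and $\chi$ tend to zero, and so does $\Delta x$. \eop

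\subsection{Extension to Task-Space Tracking}

Now let $x_d$ vary, with $x_d$, $\dot x_d$, and $\ddot x_d$ bounded. As in \cite{DM}, replace (\ref{ref}) by
\begin{equation}
\dot q_r=\hat J^T(\hat J\hat J^T)^{-1}\dot x_d-\gamma p_2. \label{track}
\end{equation}
Here and in Sec.~III-D we use Landau's classical consequence of Taylor's formula: for a twice differentiable $r$ and any $\ell>0$,
\begin{equation}
|\dot r(t)|\le\frac{|r(t+\ell)-r(t)|}{\ell}+\frac\ell2\sup_{\sigma\ge t}|\ddot r(\sigma)|. \label{taylor}
\end{equation}

\emph{Theorem 3:} In the setting of Theorem 2, replace (\ref{ref}) by (\ref{track}) and assume (\ref{rank}). Then, for all $\beta,\gamma>0$, the solution exists for all $t\ge0$, the same signals are bounded, and $\Delta x,\Delta x_o,\Delta\dot x\to0$.

\emph{Proof:} Since $\hat J\dot q_r=\dot x_d-\gamma\hat Jp_2$, equations (\ref{oerr}) are unchanged. By (\ref{rank}), the new term in $\dot q_r$ is bounded once $\hat J$ is, and its derivative is bounded once $\dot{\hat J}$ is as well. The proof of Theorem 2 therefore gives global existence, the bounds, and $\Delta x,\Delta x_o\to0$.

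Also, $\Delta\ddot x=J\ddot q+\dot J\dot q-\ddot x_d$ is bounded. Applying (\ref{taylor}) to $r=\Delta x$ gives $\limsup|\Delta\dot x|\le c\ell$ for every $\ell>0$, so $\Delta\dot x\to0$. \eop

\subsection{Regulation With an Inner PID Position Controller}

Write $\int v$ for $\int_0^tv(\sigma)d\sigma$. The servo is now
\begin{equation}
u=K_D(\dot q_c-\dot q)+K_P(q_c-q)+K_I\textstyle\int(q_c-q). \label{pid}
\end{equation}
The controller of \cite[Sec.~III-D]{DM} keeps the laws for $y$ and $\hat a_k$ in (\ref{c1}). It sets
\begin{gather*}
\dot q_r^\ast=-K_2y,\qquad \dot q_r=\dot q_r^\ast+K_c\delta\\
\xi=\dot q-\dot q_r^\ast=s+K_c\delta.
\end{gather*}
With $Y_d=Y_d(q,\dot q,\dot q_r^\ast,\ddot q_r^\ast)$, $\alpha>0$, and $\tau=Y_d\hat a_d-\alpha p$, its remaining equations are
\begin{equation}
\dot q_c=\dot q_r^\ast+\Phi\hat\theta,\quad
\dot{\hat\theta}=-\Gamma\Phi^T\xi,\quad
\dot{\hat a}_d=-\Gamma_dY_d^T\xi \label{cpid}
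\end{equation}
where $\hat\theta$ stacks $\hat w$, $\hat w_P$, and $\hat w_I$, $\Gamma=\diag[\Lambda,\Lambda_P,\Lambda_I]$, and
\[
\Phi=\big[\diag[\tau],\,-\diag[z],\,-\diag[\textstyle\int z]\big].
\]

\emph{Theorem 4:} Let the standing assumption hold, and let $K_c$ satisfy the gain condition of \cite{DM},
\[
{\mathcal M}=(K_D+K^{-1}B)K_c+K_P-K_IK_c^{-1}\ge0.
\]
Then the solution of (\ref{kin}), (\ref{dyn}), (\ref{pid}) under this controller exists for all $t\ge0$. The estimates, $y$, and the signals (\ref{list}) are bounded, and $s,\delta,y,\dot q,\hat J^T\Delta x\to0$. If (\ref{rank}) holds, then $\Delta x\to0$.

\emph{Proof: Step 1.} Now put $H=KK_D$, $D=B+H$, and $\bar H=\diag[H,H,H]$. Let ${\mathcal K}_P=K_D^{-1}K_P$ and ${\mathcal K}_I=K_D^{-1}K_I$, and let $\theta$ stack the diagonals of $H^{-1}$, ${\mathcal K}_P$, and ${\mathcal K}_I$. Then $H\Phi\theta=\tau-KK_Pz-KK_I\int z$, and
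\[
Ku=\tau+H\Phi\Delta\theta-H\xi-KK_P\delta-KK_I\textstyle\int\delta.
\]
Set $N=K{\mathcal M}\ge0$, $L=KK_IK_c^{-1}$, and $\omega=\delta+K_c\int\delta$. Then $\dot\omega=\xi$ and
\[
D\xi+KK_P\delta+KK_I\textstyle\int\delta=Ds+N\delta+L\omega.
\]
With $\xi$ in place of $s$ in $U$, the computations (\ref{U}) and (\ref{W}) become
\[
\dot U=-\xi^T(Ds+N\delta+L\omega+\alpha p),\quad
\dot W=p^T\xi-|y|_{K_2}^2.
\]
Hence $V=U+\alpha W+\frac12|\delta|_{N+DK_c}^2+\frac12|\omega|_L^2$ satisfies
\[
\dot V=-|s|_D^2-|\delta|_{NK_c}^2-\alpha|y|_{K_2}^2.
\]
So $s,y\in{\mathcal L}_2$, and $\xi$, $\delta$, $\omega$, $y$, $\Delta x$, and the estimates are bounded. Consequently $s$, $\int\delta$, $p$, $\dot y$, $\dot q$, $\dot q_r$, $\ddot q_r$, and $\tau$ are bounded.

\emph{Step 2.} Let $\eta=H(q_c-q)-M\dot q$ and $\nu=H\int(q_c-q)$. By (\ref{mom}) and (\ref{pid}),
\[
\begin{bmatrix}\dot\nu\\ \dot\eta\end{bmatrix}
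=\begin{bmatrix}0&I_n\\-{\mathcal K}_I&-{\mathcal K}_P\end{bmatrix}
\begin{bmatrix}\nu\\ \eta\end{bmatrix}
+\begin{bmatrix}M\dot q\\ b-{\mathcal K}_PM\dot q\end{bmatrix}.
\]
The matrix is Hurwitz, because each joint contributes a quadratic characteristic polynomial with positive coefficients. The input is bounded. Thus $q_c-q$ and $\int(q_c-q)$ are bounded, and so are $z$, $\int z$, and $\Phi$. Equations (\ref{cpid}), (\ref{pid}), and (\ref{dyn}) bound $\dot q_c$, $u$, and $\ddot q$, and global existence follows as before.

\emph{Step 3.} Inequality (\ref{v}) holds for $v=(s,y)$, so $s,y\to0$. The function $r=\int\delta$ is bounded and $\ddot r=s\to0$. By (\ref{taylor}), $\limsup|\delta|\le c/\ell$ for every $\ell>0$. Hence $\delta$, $\xi$, and $\dot q=\xi-K_2y$ tend to zero.

Finally, (\ref{phi}) holds with $\xi$ in place of $s$, and its last term tends to zero. Lemma 1 gives $p\to0$, and (\ref{rank}) gives $\Delta x\to0$. \eop

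\emph{Remark 3:} In \cite[Theorem~4]{DM}, the time-varying system $\ddot r+\diag[\hat w_P]\dot r+\diag[\hat w_I]r=0$ is assumed to be uniformly exponentially stable, and slow adaptation is suggested as a practical safeguard. The simulations in \cite[Sec.~V-D]{DM} nevertheless remain bounded under fast adaptation. For the task-space regulator, Theorem 4 proves boundedness at every adaptation rate.

\section{Conclusion}

We have proved the regulation theorem of \cite{DM} from an energy balance, the momentum identity (\ref{eta}), and the scalar inequality (\ref{phi}). Because the command is bounded through the true servo, none of the four task-space theorems needs a hypothesis on the estimated servo gains, or a projection of them. The standing boundedness assumption, the rank condition for task-space convergence, and the PID gain condition are retained. Like the original theorems, the results concern rigid robots in continuous time.

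\begin{thebibliography}{9}

\bibitem{SL}
J.-J. E. Slotine and W. Li, ``On the adaptive control of robot manipulators,'' \emph{Int. J. Robot. Res.}, vol.~6, no.~3, pp.~49--59, 1987.

\bibitem{CLS}
C. C. Cheah, C. Liu, and J.-J. E. Slotine, ``Adaptive tracking control for robots with unknown kinematic and dynamic properties,'' \emph{Int. J. Robot. Res.}, vol.~25, no.~3, pp.~283--296, 2006.

\bibitem{W}
H. Wang, ``Adaptive control of robot manipulators with uncertain kinematics and dynamics,'' arXiv:1403.5204, 2014.

\bibitem{Z}
F. Zhang, J. Chen, J. J. B. Mvogo Ahanda, H. Richter, G. Lv, B. Hu, and Q. Lin, ``Unified disturbance aware safe kinematic control for closed-architecture robots,'' arXiv:2512.05292, 2025.

\bibitem{DM}
H. Wang, W. Ren, C. C. Cheah, Y. Xie, and S. Lyu, ``Dynamic modularity approach to adaptive inner/outer loop control of robotic systems,'' arXiv:1603.05557, 2016.

\bibitem{IS}
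P. A. Ioannou and J. Sun, \emph{Robust Adaptive Control}. Prentice-Hall, 1996.

\bibitem{DLM}
A. De Luca and R. Mattone, ``Actuator failure detection and isolation using generalized momenta,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 2003.

\bibitem{DV}
C. A. Desoer and M. Vidyasagar, \emph{Feedback Systems: Input-Output Properties}. Academic Press, 1975.

\bibitem{T}
G. Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~5, p.~698, 1997.

\end{thebibliography}

\end{document}
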